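# A Short Proof of the Fukushima–Pang Theorem on Smoothing for Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukushima and Pang proved that points satisfying the second-order necessary conditions for smoothed complementarity-constrained programs have a B-stationary limit, provided that the linear independence constraint qualification holds at the limit and the points are asymptotically weakly nondegenerate. We give a short, self-contained proof, which consists of differentiating the objective twice along a hyperbola in a fixed system of coordinates. It uses no second derivatives of the smoothing function and does not need their assumption that the multipliers converge. It also shows that asymptotic weak nondegeneracy can be replaced by the requirement that the biactive constraint values be $o(\varepsilon^{1/3})$, where $\varepsilon$ is the smoothing parameter. An example shows that $O(\varepsilon^{1/3})$ is not enough.

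**Keywords:** Complementarity constraints, smoothing method, B-stationarity, second-order conditions, local coordinates.

**AMS subject classification:** 90C30, 90C33

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$, $G,H:\mathbb R^n\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^p$ and $h:\mathbb R^n\to\mathbb R^q$ be of class $C^2$. This note concerns the problem

$$
\begin{array}{lll}
\text{P:} & \text{minimize} & f(z)\\
& \text{subject to} & G(z)\ge0,\quad H(z)\ge0,\quad G(z)^TH(z)=0,\\
& & g(z)\le0,\quad h(z)=0.
\end{array}
$$

A smoothing method replaces the complementarity constraints by smooth equations and drives a parameter $\varepsilon$ to zero. Fukushima and Pang [2, Theorem 3.1] considered convergent sequences of points and multipliers that satisfy the second-order necessary conditions for the smoothed problems. They showed that the limit is B-stationary for P under the linear independence constraint qualification (LICQ) and asymptotic weak nondegeneracy. Related second-order results were obtained for regularization schemes by Scholtes [9] and by Lin and Fukushima [7], and for another smoothing function by Wang and Biegler [10]. The smoothing $G_iH_i=\tau$ is studied in [1, 6].

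The proof in [2] passes to the limit in the multipliers and supposes that one of them has the wrong sign. It then solves a linear system for a test direction at each iterate, expands the Hessian of the Lagrangian term by term, and shows that one term diverges while the others stay bounded. The later proofs of this kind known to us follow the same plan.

We replace these steps by a calculation in two variables. Under the LICQ there is one coordinate system, independent of $\varepsilon$, in which every smoothed feasible set is locally a product of hyperbolas, half-lines, lines and points. The required multipliers are then partial derivatives of $f$, up to fixed factors, so they pass to the limit by continuity. Their signs at biactive indices are read off from the first two derivatives of $f$ along the curve $(ae^t,be^{-t})$.

The tools are not new. Taking active constraints as coordinates is classical [3], and has been applied to complementarity constraints by Bouza and Still [1] and by Jongen, Rückmann and Shikhman [4]. Differentiating along a feasible arc is the textbook route to second-order conditions. The velocity of our curve is essentially the test direction of [2]. Our contribution is to combine these devices so that the Hessian of the Lagrangian never has to be computed. Apart from the chain rule, the only result used in the proof is the inverse function theorem.

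**Notations:** Components of vectors and mappings carry subscripts, and an index set used as a subscript selects a subvector. We put $\mathcal I=\{1,\dots,p\}$ and $\mathcal J=\{1,\dots,q\}$. The parameter $\varepsilon$ ranges over any set of positive numbers accumulating at zero.

## 2 Preliminaries

For a feasible point $\bar z$ of P, put

$$
\begin{aligned}
\bar\alpha&=\{i \mid G_i(\bar z)=0<H_i(\bar z)\}, &\qquad \bar\beta&=\{i \mid G_i(\bar z)=0=H_i(\bar z)\},\\
\bar\gamma&=\{i \mid G_i(\bar z)>0=H_i(\bar z)\}, & \bar{\mathcal I}&=\{l \mid g_l(\bar z)=0\}.
\end{aligned}
$$

Indices in $\bar\beta$ are called *biactive*. The *relaxed problem* $\mathrm R(\bar z)$ is to minimize $f$ subject to

$$
G_{\bar\alpha}(z)=0,\quad G_{\bar\beta}(z)\ge0,\quad H_{\bar\beta}(z)\ge0,\quad H_{\bar\gamma}(z)=0,\quad g(z)\le0,\quad h(z)=0 .
$$

The *LICQ* at $\bar z$ means linear independence of the vectors

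$$
\nabla G_i(\bar z)\ (i\in\bar\alpha\cup\bar\beta),\quad \nabla H_i(\bar z)\ (i\in\bar\beta\cup\bar\gamma),\quad \nabla g_l(\bar z)\ (l\in\bar{\mathcal I}),\quad \nabla h_k(\bar z)\ (k\in\mathcal J).
$$

The point $\bar z$ satisfies the *KKT conditions* for $\mathrm R(\bar z)$ exactly when there are multipliers such that

$$
\begin{gathered}
\nabla f(\bar z)=\sum_{i\in\bar\alpha\cup\bar\beta}v_i\nabla G_i(\bar z)+\sum_{i\in\bar\beta\cup\bar\gamma}w_i\nabla H_i(\bar z)-\sum_{l\in\bar{\mathcal I}}\lambda_l\nabla g_l(\bar z)-\sum_{k\in\mathcal J}\mu_k\nabla h_k(\bar z),\\
v_{\bar\beta}\ge0,\qquad w_{\bar\beta}\ge0,\qquad \lambda_{\bar{\mathcal I}}\ge0 .
\end{gathered}\tag{1}
$$

It is *B-stationary* for P if $\nabla f(\bar z)^Td\ge0$ for every limit $d=\lim_\nu(z^\nu-\bar z)/\tau_\nu$, where the $z^\nu\to\bar z$ are feasible for P and $\tau_\nu\downarrow0$. The following fact is well known (see [8]).

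**Proposition 2.1** *A feasible point $\bar z$ of P that satisfies (1) is B-stationary for P.*

**Proof.** Let $\ell=\sum v_iG_i+\sum w_iH_i-\sum\lambda_lg_l-\sum\mu_kh_k$, with the sums taken as in (1), so that $\nabla\ell(\bar z)=\nabla f(\bar z)$. A feasible point $z$ near $\bar z$ has $G_{\bar\alpha}(z)=0$ and $H_{\bar\gamma}(z)=0$, and hence $\ell(z)\ge0=\ell(\bar z)$. Therefore $\nabla f(\bar z)^Td=\lim_\nu\ell(z^\nu)/\tau_\nu\ge0$. □

## 3 Main Results

The method of [2] is based on Kanzow's smoothing [5] of the Fischer–Burmeister function,

$$
\phi(a,b,\varepsilon)=a+b-\sqrt{a^2+b^2+\varepsilon}.
$$

For $\varepsilon>0$, squaring shows that

$$
\phi(a,b,\varepsilon)=0\iff a>0,\quad b>0,\quad ab=\varepsilon/2. \tag{2}
$$

With $\Phi_i^\varepsilon(z)=\phi(G_i(z),H_i(z),\varepsilon)$, the smoothed problem is

$$
\mathrm P^\varepsilon:\qquad\text{minimize } f(z)\quad\text{subject to}\quad\Phi^\varepsilon(z)=0,\quad g(z)\le0,\quad h(z)=0 .
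$$

Let $z^\varepsilon$ be feasible for $\mathrm P^\varepsilon$. Given multipliers $(u^\varepsilon,\lambda^\varepsilon,\mu^\varepsilon)$, write

$$
\mathcal L^\varepsilon(z)=f(z)-(u^\varepsilon)^T\Phi^\varepsilon(z)+(\lambda^\varepsilon)^Tg(z)+(\mu^\varepsilon)^Th(z).
$$

The *second-order necessary conditions* are

$$
\nabla\mathcal L^\varepsilon(z^\varepsilon)=0,\qquad\lambda^\varepsilon\ge0,\qquad(\lambda^\varepsilon)^Tg(z^\varepsilon)=0, \tag{3}
$$

$$
d^T\nabla^2\mathcal L^\varepsilon(z^\varepsilon)\,d\ge0\quad\text{for all } d\in\mathcal T^\varepsilon. \tag{4}
$$

Here $\mathcal T^\varepsilon$ is the space of vectors orthogonal to the gradients at $z^\varepsilon$ of all $\Phi_i^\varepsilon$, all $h_k$, and those $g_l$ that vanish at $z^\varepsilon$.

Suppose that $z^\varepsilon\to\bar z$ as $\varepsilon\to0$. By (2), $\bar z$ is feasible for P. Since the square root in $\phi$ equals $a+b$ wherever $\phi=0$, we have

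$$
\nabla\Phi_i^\varepsilon=\frac{H_i}{G_i+H_i}\nabla G_i+\frac{G_i}{G_i+H_i}\nabla H_i\qquad\text{at } z^\varepsilon. \tag{5}
$$

Thus, for $i\in\bar\beta$, each accumulation point of $\{\nabla\Phi_i^\varepsilon(z^\varepsilon)\}$ has the form $\bar\xi_i\nabla G_i(\bar z)+\bar\eta_i\nabla H_i(\bar z)$, and the coefficients are unique under the LICQ. Following [2], we call $\{z^\varepsilon\}$ *asymptotically weakly nondegenerate* if $\bar\xi_i\ne0$ and $\bar\eta_i\ne0$ for every $i\in\bar\beta$ and every such accumulation point. Formula (5) is needed only to restate this hypothesis.

**Lemma 3.1** *If the LICQ holds at $\bar z$ and $\{z^\varepsilon\}$ is asymptotically weakly nondegenerate, then for each $i\in\bar\beta$ the ratio $H_i(z^\varepsilon)/G_i(z^\varepsilon)$ and its reciprocal are bounded as $\varepsilon\to0$.*

**Proof.** If the ratio tends to infinity along a sequence $\varepsilon\to0$, then (5) gives the accumulation point $\nabla G_i(\bar z)$, for which $\bar\eta_i=0$. The case of the reciprocal is symmetric. □

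The next result is [2, Theorem 3.1] without the assumption that the multipliers converge.

**Theorem 3.1** *For each $\varepsilon$, let $z^\varepsilon$ be feasible for $\mathrm P^\varepsilon$ and satisfy (3) and (4) with some multipliers. Assume that $z^\varepsilon\to\bar z$ as $\varepsilon\to0$, that the LICQ holds at $\bar z$, and that $\{z^\varepsilon\}$ is asymptotically weakly nondegenerate. Then $\bar z$ satisfies the KKT conditions (1) for $\mathrm R(\bar z)$ and is B-stationary for P.*

**Proof.** Consider the functions

$$
x_i=G_i,\ \ y_i=H_i\ \ (i\in\bar\beta),\qquad \pi_i=G_iH_i\ \ (i\notin\bar\beta),\qquad r_l=g_l\ \ (l\in\bar{\mathcal I}),\qquad s_k=h_k\ \ (k\in\mathcal J).
$$

The gradient $\nabla\pi_i(\bar z)$ is a positive multiple of $\nabla G_i(\bar z)$ for $i\in\bar\alpha$ and of $\nabla H_i(\bar z)$ for $i\in\bar\gamma$. By the LICQ, the listed functions therefore have independent gradients at $\bar z$. Adjoin linear functions $\omega_\nu$, if necessary, to complete these gradients to a basis. By the inverse function theorem, $(x,y,\pi,r,s,\omega)$ is a $C^2$ coordinate system near $\bar z$. We denote the partial derivatives of $f$ in these coordinates by subscripts.

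By the chain rule, $\nabla f(\bar z)$ is the combination of the gradients of the coordinates whose coefficients are these partial derivatives. Hence (1) holds as soon as

$$
f_{\omega_\nu}=0,\qquad f_{r_l}\le0,\qquad f_{x_j}\ge0,\qquad f_{y_j}\ge0\qquad\text{at }\bar z \tag{6}
$$

for all $\nu$, all $l\in\bar{\mathcal I}$ and all $j\in\bar\beta$. By Proposition 2.1, it suffices to prove (6).

Let $\varepsilon$ be so small that $z^\varepsilon$ lies in the coordinate neighborhood and $g_l(z^\varepsilon)<0$ for $l\notin\bar{\mathcal I}$. Then $\lambda_l^\varepsilon=0$ for $l\notin\bar{\mathcal I}$. By (2), a small move from $z^\varepsilon$ that preserves every product $G_iH_i$ keeps $\Phi^\varepsilon=0$. Along such a move,

$$
\mathcal L^\varepsilon=f+\sum_{l\in\bar{\mathcal I}}\lambda_l^\varepsilon r_l+\sum_{k\in\mathcal J}\mu_k^\varepsilon s_k. \tag{7}
$$

Varying one coordinate $\omega_\nu$ or $r_l$ is such a move. Hence (3) gives $f_{\omega_\nu}=0$ and $f_{r_l}=-\lambda_l^\varepsilon\le0$ at $z^\varepsilon$. Letting $\varepsilon\to0$ proves the first two relations in (6).

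Now fix $j\in\bar\beta$ and put $a=G_j(z^\varepsilon)$ and $b=H_j(z^\varepsilon)$. For $t$ near $0$, let $z(t)$ be the curve through $z^\varepsilon$ given by

$$
x_j=ae^{t},\qquad y_j=be^{-t},\qquad\text{all other coordinates fixed.}
$$

This move also preserves every product, so $\Phi^\varepsilon$, $g_{\bar{\mathcal I}}$ and $h$ are constant along it. Thus $d=z'(0)$ lies in $\mathcal T^\varepsilon$, and by (7), $f(z(t))$ differs from $\mathcal L^\varepsilon(z(t))$ by a constant. Because $\nabla\mathcal L^\varepsilon(z^\varepsilon)=0$, the first derivative of $f(z(t))$ at $t=0$ is zero, and the second is $d^T\nabla^2\mathcal L^\varepsilon(z^\varepsilon)d$, which is nonnegative by (4). In coordinates, these two statements read

$$
af_{x_j}-bf_{y_j}=0,\qquad
af_{x_j}+bf_{y_j}+\bigl(a^2f_{x_jx_j}-2abf_{x_jy_j}+b^2f_{y_jy_j}\bigr)\ge0
$$

at $z^\varepsilon$. The coordinates do not depend on $\varepsilon$, so a single constant $C$ bounds the second partial derivatives of $f$ near $\bar z$. Consequently

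$$
af_{x_j}(z^\varepsilon)=bf_{y_j}(z^\varepsilon)\ge-C(a^2+b^2). \tag{8}
$$

As $\varepsilon\to0$, the positive numbers $a$ and $b$ tend to zero, while $a/b$ and $b/a$ stay bounded by Lemma 3.1. Dividing (8) by $a$ and by $b$, and passing to the limit, gives the last two relations in (6). □

Nondegeneracy was used only in the last two sentences of the proof. By Lemma 3.1 and (2), it forces the biactive constraint values to be $O(\varepsilon^{1/2})$. A slower rate suffices.

**Corollary 3.1** *Theorem 3.1 remains true if asymptotic weak nondegeneracy is replaced by*

$$
G_i(z^\varepsilon)+H_i(z^\varepsilon)=o(\varepsilon^{1/3})\qquad\text{for all } i\in\bar\beta. \tag{9}
$$

**Proof.** Since $ab=\varepsilon/2$, both $(a^2+b^2)/a$ and $(a^2+b^2)/b$ are at most $2(a+b)^3/\varepsilon$, which tends to zero. So (8) again yields (6). □

The quantity $\varepsilon/(a+b)^3$ already occurs as $R^\varepsilon$ in [2, (19)]. For convergent multipliers, the corollary is therefore implicit in the calculation made there. The next example shows that $o$ cannot be replaced by $O$ in (9), even for strict local minimizers with convergent multipliers.

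**Example 3.1** Let $z=(x_1,x_2,y_1,y_2)$, $G(z)=x$ and $H(z)=y$, with no constraints $g$ or $h$, and let

$$
f(z)=-x_1+3x_2+2y_1^2-5y_1y_2+4y_2^2 .
$$

Put $\sigma=(\varepsilon/2)^{1/3}$. By (2), $\mathrm P^\varepsilon$ amounts to minimizing

$$
-\frac{\sigma^3}{y_1}+\frac{3\sigma^3}{y_2}+2y_1^2-5y_1y_2+4y_2^2
$$

over $y>0$. At $y=(\sigma,\sigma)$ the gradient of this function vanishes, and its Hessian

$$
\begin{pmatrix}2&-5\\-5&14\end{pmatrix}
$$

is positive definite. Hence $z^\varepsilon=(\sigma^2,\sigma^2,\sigma,\sigma)$ is a strict local minimizer of $\mathrm P^\varepsilon$. The two constraint gradients are independent, so (3) and (4) hold, and (5) gives $u^\varepsilon=(1+\sigma)(-1,3)$.

The limit is $\bar z=0$, where the LICQ holds, and $G_i(z^\varepsilon)+H_i(z^\varepsilon)=O(\varepsilon^{1/3})$ for $i=1,2$. However, the ray in the direction $d=(1,0,0,0)$ is feasible for P and $\nabla f(0)^Td=-1$. Thus $\bar z$ is not B-stationary.
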